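\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\hz}{\widehat{z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Overparametrized Decentralized Saddle-Point Problems:\\ Communication and Sample Complexity Independent of the Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study decentralized stochastic saddle-point problems (SPP) on a static network. Every sample function is smooth and convex-concave and may be evaluated repeatedly. Only the global average is strongly-convex-strongly-concave, and the stochastic gradients are bounded only at the solution. If they vanish there (overparametrization), we show that the coupling between the variables drops out of the communication and sample complexities. For $n$ nodes with common smoothness constants and network condition number $\chi$, it suffices to use $\cO(\sqrt{\chi\kappa}\log\frac1\eps)$ rounds and $\cO((n+\kappa)\log\frac1\eps)$ samples, where $\kappa=\max\{L_x/\mu_x,L_y/\mu_y\}$. The result also covers monotone $L$-Lipschitz operators with a $\mu$-strongly monotone mean. For them it replaces the factor $L/\mu$ in the number of rounds by $\sqrt{L/\mu}$, with an optimal number of local steps. The method adapts to nonzero noise at the solution. We prove lower bounds for each term of its communication and sample complexities; those on communication concern span methods, and one of them loses a factor $\log n$.
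\end{abstract}

\section{Introduction}

We consider the stochastic saddle-point problem (SPP)
\begin{equation}\label{eq:main}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}F(x,y)=\frac1n\sum_{i=1}^n\E_{\xi\sim\mathcal D_i}F_i(x,y,\xi),
\end{equation}
where node $i$ of a network samples from $\mathcal D_i$. The sample functions are smooth and convex-concave, and $F$ is $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$. The model case is $F=f(x)+y^\top Ax-g(y)$ with $L_x$-smooth $f$, $L_y$-smooth $g$ and $\|A\|\le L_{xy}$. Its deterministic complexity is \cite{ZHZ,KGR}
\begin{equation}\label{eq:rate}
\Theta\left(\left(\sqrt{\frac{L_x}{\mu_x}}+\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}+\sqrt{\frac{L_y}{\mu_y}}\right)\log\frac1\eps\right).
\end{equation}
The middle term is what separates SPP from minimization. Because of it, decentralized SPP and variational inequalities with constants $L,\mu$ need $\Omega(\sqrt\chi\,\frac L\mu\log\frac1\eps)$ communication rounds \cite{BSG,KBS}, against $\sqrt{\chi L/\mu}\log\frac1\eps$ for minimization \cite{Scaman}.

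Metelev, Rogozin, Gasnikov and Kovalev \cite{MRGK} extended the upper bound \eqref{eq:rate} to decentralized stochastic problems with uniformly bounded variance. They left open how to use only the variance at the solution. This is the quantity that is small for overparametrized models, where one point fits every sample. For minimization the resulting rates are well understood \cite{WS}.

Less is known for SPP. Same-sample extragradient \cite{Mish,GBGL} has a rate governed by the average of the strong monotonicity constants of individual samples. That average is zero when each sample is degenerate, as is typical of overparametrized models. The general bounds that use only the constant $\mu$ of the mean \cite{GBGL,BGBL,CGL} require order $(L/\mu)^2\log\frac1\eps$ samples.

We prove that overparametrization removes the coupling from both communication and sampling. Let $\sigma^2$ be the second moment of the stochastic gradients at the solution, and let $\zeta^2\le\sigma^2$ be that of the local mean gradients. Let $\kappa\le L_x/\mu_x+L_y/\mu_y$ be the average condition number and $\kappa_{xy}=L_{xy}/\sqrt{\mu_x\mu_y}$. Precise definitions are in Section~\ref{sec:def}. Our results are the following.
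\begin{enumerate}
\item (Acceleration) For any $N,m,\tau$, our method has error
\[
\cO\left(4^{-N}R^2+\frac{\sigma^2}{nm}+\frac{\zeta^2+\sigma^2/m}{\tau^2}\right)
\]
after $\cO(\Gamma(N\sqrt\kappa+\tau))$ rounds and $\cO(N(n+\kappa)+nm)$ samples (Theorem~\ref{th:main}). Here $R$ is the initial distance, and $\Gamma=\sqrt\chi$ if the nodes have common smoothness constants. The coupling may be nonlinear, random and different at each node. It affects only local computation.
\item (Transition) With exact local gradients and $K=\sqrt\kappa+\kappa_{xy}\ge\zeta/R$, we need
\[
\cO\left(\Gamma\left(\sqrt\kappa\log\frac{R^2}\eps+K\log\Big(1+\frac{\zeta}{K\sqrt\eps}\Big)\right)\right)
\]
rounds (Theorem~\ref{th:exact}). The rate \eqref{eq:rate} thus sets in only below the accuracy $\zeta^2/K^2$.
\item (Bilinear case) For bilinear coupling, a batched method attains \eqref{eq:rate} with variance at the solution and linear speedup in the noise term (Theorem~\ref{th:bil}). This answers the question of \cite{MRGK} for smooth convex samples on static networks.
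\item (Lower bounds) For span methods on paths, the bound in item 2 is tight up to a constant. The sample bound is tight for all methods when $n\le\kappa$. The term $\sigma^2/(m\tau^2)$ is also needed, up to logarithms: under strong coupling, a span method needs order $\sqrt n/\log n$ rounds for a linear speedup in samples, even on a complete graph with identical distributions (Theorem~\ref{th:lower}).
\end{enumerate}

The approach has the following \textit{drawbacks}.
\begin{itemize}
\item (Oracle) Each sample must be smooth and convex-concave, and the main method evaluates it at several points. Neither is required in \cite{MRGK}.
\item (Local work) The main method divides the samples among the nodes, but its number of local steps has no factor $1/n$. Theorem~\ref{th:bil} obtains this factor, at a communication cost that depends on the coupling.
\item (Static networks) We do not treat time-varying graphs.
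\end{itemize}
It also has several \textit{advantages}.
\begin{itemize}
\item (Generality) Theorems~\ref{th:main} and~\ref{th:exact} hold for monotone operators that need not come from a saddle function.
\item (Average constants) The number $\kappa$ involves average smoothness and the strong convexity and concavity of $F$ itself. Unequal constants cost a logarithmic factor in $\Gamma$ that does not depend on $\eps$.
\item (Adaptivity) The main method does not use the values of $\sigma$, $\zeta$ or $R$.
\end{itemize}

Several ingredients are known. Penalizing disagreement and then applying sliding \cite{Lan,LO,KB} is an established route to decentralized methods \cite{GDG}. Moreau envelopes of local losses are used for federated minimization under interpolation in \cite{LAR}. The replace-one argument comes from algorithmic stability \cite{BE,LY}, and \cite{ZHWZ} applies it to SPP. We add a coupling-free inequality for monotone operators, together with the observation that smoothing each sample makes the penalized problem stable for every coupling strength.

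The closest communication result that we know is \cite{ZCSL}. It gives order $\sqrt{\ell/\mu}$ server rounds for $\ell$-cocoercive, strongly monotone local operators. For SPP, $\ell$ can be as large as $L^2/\mu$, which brings back $L/\mu$. In the different model of \cite{LRS}, the agents split the variables instead of the data, and the communication cost is governed by the coupling.

\subsection{Basic definitions and assumptions}\label{sec:def}

We use the coordinates $z=(\sqrt{\mu_x}\,x,\sqrt{\mu_y}\,y)$, in which both moduli of $F$ equal one. In these coordinates put $V_i(z,\xi)=(\nabla_xF_i,-\nabla_yF_i)$ and $V=\frac1n\sum_i\E V_i(\cdot,\xi)$. Problem \eqref{eq:main} becomes $V(z^*)=0$. Except in Theorem~\ref{th:bil}, we use only the following three properties.

\begin{assumption}\label{as:1}
There are $\kappa_1,\dots,\kappa_n,\kappa_{xy}\ge0$ such that, for all $i,\xi,u,v$, the vector $\Delta=V_i(u,\xi)-V_i(v,\xi)$ satisfies
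\begin{gather}
0\le\ip{\Delta}{u-v}\le\kappa_i\|u-v\|^2,\label{eq:A1}\\
\|\Delta\|\le\sqrt{\kappa_i\ip{\Delta}{u-v}}+\kappa_{xy}\|u-v\|.\label{eq:A2}
\end{gather}
\end{assumption}

\begin{assumption}\label{as:2}
For all $u,v$ we have $\ip{V(u)-V(v)}{u-v}\ge\|u-v\|^2$. All nodes start from the origin, and $\|z^*\|\le R$.
\end{assumption}

\begin{assumption}\label{as:3}
There are $\sigma\ge\zeta\ge0$ such that
\[
\frac1n\sum_{i=1}^n\E\|V_i(z^*,\xi)\|^2\le\sigma^2,\qquad \frac1n\sum_{i=1}^n\|\E V_i(z^*,\xi)\|^2\le\zeta^2.
\]
\end{assumption}

We call the problem \emph{overparametrized} if $\sigma=0$. We write $\kappa=\frac1n\sum_i\kappa_i$, which is at least $1$, and $K=\sqrt\kappa+\kappa_{xy}$.

\begin{remark}\label{rem:const}
Suppose that $F_i(\cdot,\cdot,\xi)$ is convex-concave, $L_{x,i}$-smooth in $x$ and $L_{y,i}$-smooth in $y$, and that each partial gradient is $L_{xy}$-Lipschitz in the other variable. Then Assumption~\ref{as:1} holds with
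\[
\kappa_i=\max\left\{\frac{L_{x,i}}{\mu_x},\frac{L_{y,i}}{\mu_y}\right\},\qquad\kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}.
\]
Indeed, for a $C^2$ function, averaging the Jacobian over a segment gives $\Delta=(\mathbf S+\mathbf K)(u-v)$. Here $0\preceq\mathbf S\preceq\kappa_iI$, and $\mathbf K$ is skew-symmetric with $\|\mathbf K\|\le\kappa_{xy}$. The general case follows by mollification. Hence $\kappa\le L_x/\mu_x+L_y/\mu_y$, where $L_x,L_y$ are the averages over the nodes.

For arbitrary monotone $L$-Lipschitz sample operators with a $\mu$-strongly monotone mean, rescaling gives $\kappa_i=\kappa_{xy}=L/\mu$.
\end{remark}

\begin{definition}
Local outputs $z_1,\dots,z_n$ form an $\eps$-solution if $\frac1n\sum_i\E\|z_i-z^*\|^2\le\eps$.
\end{definition}

We always assume $\eps\le R^2/2$, and we count three resources. $N_{comm}$ is the number of rounds, in each of which a node sends one vector to each neighbor. $N_{samp}$ is the total number of independent samples. $N_{comp}$ is the number of parallel local steps, in each of which a node evaluates one sample operator at one point. All constants hidden in $\cO$ and $\Omega$ are absolute.

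\subsection{Main idea: smoothing the samples and penalizing disagreement}

First we equalize the constants. Put
\[
w_i=\tfrac12(1+\kappa_i/\kappa),\qquad\pi_i=w_i/n,\qquad U_i=V_i/w_i.
\]
Then $\sum_i\pi_i=1$, $\pi_i\ge\frac1{2n}$ and $V=\sum_i\pi_i\E U_i$. Each $U_i(\cdot,\xi)$ satisfies \eqref{eq:A1}--\eqref{eq:A2} with constants $2\kappa$ and $2\kappa_{xy}$. In particular it is Lipschitz with constant $\Lambda=2\kappa+2\kappa_{xy}$. Moreover,
\begin{equation}\label{eq:noise}
\sum_i\pi_i\E\|U_i(z^*,\xi)\|^2\le2\sigma^2,\qquad\sum_i\pi_i\|\E U_i(z^*,\xi)\|^2\le2\zeta^2.
\end{equation}
For tuples $Z=(z_1,\dots,z_n)$ we use the inner product $\ip{Z}{Z'}=\sum_i\pi_i\ip{z_i}{z_i'}$ and its norm. We let $\overline Z$ be the tuple with all entries $\sum_i\pi_iz_i$, and $Z^*=(z^*,\dots,z^*)$. The network enters through a self-adjoint operator $P$, built in Section~\ref{sec:cons}, such that
\begin{equation}\label{eq:P}
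\tfrac12\|Z-\overline Z\|^2\le\ip{PZ}{Z}\le\|Z-\overline Z\|^2.
\end{equation}

The method runs in stages with parameters $b\ge1$ and $\rho,\eta>0$. In a stage, node $i$ draws $b_i=\lceil w_ib\rceil$ fresh samples $\xi_{ij}$. It replaces each $U_{ij}=U_i(\cdot,\xi_{ij})$ by its Yosida approximation
\[
Y_{ij}(u)=U_{ij}(v),\qquad\text{where }v+\eta U_{ij}(v)=u.
\]
Given the current tuple $Z$, the nodes approximate the solution $\hZ$ of the strongly monotone system
\begin{equation}\label{eq:aux}
\frac1{b_i}\sum_{j=1}^{b_i}Y_{ij}(\hz_i)+\lambda(\hz_i-z_i)+\rho(P\hZ)_i=0,\quad i=1,\dots,n,\qquad\lambda=\frac1{24}.
\end{equation}
Only the last term needs communication. It is the gradient of a convex quadratic, so acceleration applies and $\cO(\sqrt\rho)$ multiplications by $P$ suffice (Section~\ref{sec:inexact}). The main point is that, when $\sigma=0$, taking $\rho$ and $nb$ of order $\kappa$ already moves $\hZ$ a constant factor closer to $Z^*$, whatever the coupling (Section~\ref{sec:stoch}).

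We write $p_{ij}=Y_{ij}(\hz_i)$ and $v_{ij}=\hz_i-\eta p_{ij}$, so that $p_{ij}=U_{ij}(v_{ij})$. The empirical mean of an array $(a_{ij})$ is $\hE a=\sum_i\frac{\pi_i}{b_i}\sum_ja_{ij}$. Finally, $H=\lambda I+\rho P$ and $\|Z\|_H^2=\ip{HZ}{Z}$.

\section{Inexact oracle framework}\label{sec:inexact}

\subsection{Preliminaries}

A nonnegative smooth convex function that is small at a point is also small nearby. The next lemma is the substitute for monotone operators. It does not involve the Lipschitz constant.

\begin{lemma}\label{lem:key}
Suppose that $0\le\ip{U(u)-U(u')}{u-u'}\le\ell\|u-u'\|^2$ for all $u,u'$. Let $\phi(u)=\ip{U(u)-U(0)}{u}$. Then for all $z,v$,
\[
0\le\phi(z/2)\le\phi(v)+\ell\|z-v\|^2.
\]
\end{lemma}

\begin{proof}
Let $G=U-U(0)$. Monotonicity gives $\phi\ge0$, as well as $\ip{G(u+u')}{u'}\ge\ip{G(u)}{u'}$ and $\ip{G(u+u')}{u}\ge\ip{G(u')}{u}$. Adding the last two inequalities,
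\[
\phi(u+u')\ge\phi(u)+\phi(u')-\ip{G(u)-G(u')}{u-u'}\ge\phi(u)-\ell\|u-u'\|^2.
\]
Take $u=z/2$ and $u'=v-z/2$.
\end{proof}

\subsection{Inexact oracle for a smoothed sample}

Let $U$ be monotone and $\Lambda$-Lipschitz, and let $Y$ be its Yosida approximation. Monotonicity of $U$ gives
\begin{equation}\label{eq:coco}
\ip{Y(u)-Y(u')}{u-u'}\ge\eta\|Y(u)-Y(u')\|^2.
\end{equation}
We use a relative error criterion in the spirit of \cite{SS}. A vector $\tilde p$ is an \emph{inexact value of $Y$ at $u$} if $\tilde p=Y(u')$ for some $u'$ with $\|u'-u\|\le\frac\eta{10}\|\tilde p\|$.

\begin{lemma}\label{lem:oracle}
An inexact value can be computed with $\cO(1+\eta\Lambda)$ evaluations of $U$.
\end{lemma}

\begin{proof}
For a monotone $M$-Lipschitz operator $G$ with a zero $v^*$, the fast extragradient method \cite{LK} started at $v^0$ finds $v$ with $\|G(v)\|\le2M\|v^0-v^*\|/k$, using $\cO(k)$ evaluations. Apply it to $G(v)=v+\eta U(v)-u$ with $v^0=u$ and $k=\lceil22(1+\eta\Lambda)\rceil$. Here $\|u-v^*\|=\eta\|Y(u)\|$.

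Put $\tilde p=U(v)$ and $u'=v+\eta U(v)$, so that $\tilde p=Y(u')$ and $u'-u=G(v)$. By \eqref{eq:coco}, the map $\eta Y$ is $1$-Lipschitz. Therefore $11\|u'-u\|\le\eta\|Y(u)\|\le\eta\|\tilde p\|+\|u'-u\|$.
\end{proof}

\subsection{Inexact sliding}

Algorithm~\ref{alg:slide} adapts gradient sliding \cite{Lan} to system \eqref{eq:aux} and this oracle.

\begin{algorithm}[H]
\caption{Inexact sliding}\label{alg:slide}
\begin{algorithmic}
\State \textbf{Input:} $Z$, samples $\xi_{ij}$, $\rho\ge1$, $\eta>0$
\State $Z_f^0=C^0=Q=Z$, \ $A_0=0$, \ $T=\lceil96\sqrt\rho\rceil$
\For{$t=1,\dots,T$}
\State $a_t=t/(4\rho)$, \ $A_t=A_{t-1}+a_t$, \ $l_t=\lceil100a_t/\eta\rceil$
\State $Z_g^t=(A_{t-1}Z_f^{t-1}+a_tC^{t-1})/A_t$
\State $G^t=\lambda(Z_g^t-Z)+\rho PZ_g^t$ \Comment{communication}
\For{$l=1,\dots,l_t$}
\State each node $i$ picks $j\le b_i$ uniformly and finds an inexact value $\tilde p_i$ of $Y_{ij}$ at $q_i$
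\State $Q\gets\big(l_tQ+C^{t-1}-a_t(G^t+\tilde p)\big)/(l_t+1)$
\EndFor
\State $C^t=$ the mean of these $l_t$ new values of $Q$
\State $Z_f^t=(A_{t-1}Z_f^{t-1}+a_tC^t)/A_t$
\EndFor
\State \textbf{Output:} $Z^+=Z_f^T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:slide}
Let Assumption~\ref{as:1} hold, and fix $Z$ and the samples. Algorithm~\ref{alg:slide} uses $\cO(\sqrt\rho)$ multiplications by $P$ and $\cO((\sqrt\rho+1/\eta)(1+\eta\Lambda))$ local steps. Its output satisfies
\[
\E\|Z^+-\hZ\|^2\le\lambda\|Z-\hZ\|^2+\eta\,\hE\|p\|^2.
\]
\end{theorem}

The proof is in Appendix~\ref{app:slide}.

\section{Stochastic inexact case}\label{sec:stoch}

In this section Assumptions~\ref{as:1}--\ref{as:3} hold, $Z$ is fixed, and the parameters satisfy
\begin{equation}\label{eq:par}
\rho\ge48\kappa,\qquad\frac1{\lambda nb}+\frac4{\rho b}\le\eta\le\frac1{48\kappa}.
\end{equation}

\subsection{The auxiliary problem}

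Put $\phi_{ij}=\ip{U_{ij}(v_{ij})-U_{ij}(z^*)}{v_{ij}-z^*}\ge0$ and
\[
\cE=\lambda\|Z-Z^*\|^2+4\eta\sigma^2+4\zeta^2/\rho.
\]

\begin{lemma}\label{lem:energy}
We have $\E\big[2\hE\phi+\eta\hE\|p\|^2+\lambda\|\hZ-Z\|^2+\rho\ip{P\hZ}{\hZ}\big]\le\cE$.
\end{lemma}

This lemma controls only empirical quantities, and the empirical operator need not be strongly monotone. To reach the mean operator, we show that replacing one sample at node $i$ moves $\hz_i$ by at most $\eta$ times the change in the corresponding $p_{ij}$. The term $\eta\hE\|p\|^2$, which comes from the smoothing, pays for this movement. Lemma~\ref{lem:key} then gives the following bound.

\begin{lemma}\label{lem:gen}
We have $\E\|\hZ-Z^*\|^2\le2\cE$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:stoch}.

\subsection{One stage of the method}

\begin{theorem}\label{th:stage}
Under \eqref{eq:par}, Algorithm~\ref{alg:slide} run on fresh samples returns $Z^+$ with
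\[
\E\|Z^+-Z^*\|^2\le\tfrac14\|Z-Z^*\|^2+24\left(\eta\sigma^2+\zeta^2/\rho\right).
\]
\end{theorem}

\begin{proof}
Theorem~\ref{th:slide} and Lemma~\ref{lem:energy} give $\E\|Z^+-\hZ\|^2\le\cE$. By Lemma~\ref{lem:gen} and the triangle inequality, $\E\|Z^+-Z^*\|^2\le(1+\sqrt2)^2\cE\le6\cE$.
\end{proof}

\section{Decentralized algorithm and results}

The full method repeats the stage with growing batches and penalties. The inputs $m$ and $\tau$ are the sampling and communication budgets spent on noise.

\begin{algorithm}[H]
\caption{Decentralized sliding with smoothed samples}\label{alg:main}
\begin{algorithmic}
\State \textbf{Input:} an integer $N\ge1$, reals $m,\tau>0$
\State $Z^0=0$
\For{$k=1,\dots,N$}
\State $\theta_k=2^{-(N-k)/2}$
\State $b^k=1+48^2\kappa/n+\theta_km$, \quad $\rho_k=384\kappa+\theta_k\min\{\tau^2,nm\}$
\State $\eta_k=\max\{48/(nb^k),\,8/(\rho_kb^k)\}$
\State each node $i$ draws $\lceil w_ib^k\rceil$ fresh samples
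\State $Z^k=$ output of Algorithm~\ref{alg:slide} for $Z^{k-1}$, these samples, $\rho_k$ and $\eta_k$
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Consensus}\label{sec:cons}

\begin{assumption}\label{as:net}
The network is a fixed connected graph with a symmetric positive semidefinite gossip matrix $W$. The off-diagonal entries of $W$ vanish outside the edges, and its kernel is spanned by $\mathbf 1$. We put $\chi=\lambda_{\max}(W)/\lambda_{\min}^+(W)$.
\end{assumption}

\begin{lemma}\label{lem:P}
There is a self-adjoint $P$ satisfying \eqref{eq:P} that can be applied in $\cO(\Gamma)$ rounds, where
\[
\Gamma=\sqrt\chi\,\big(1+\log(\max\nolimits_i\kappa_i/\kappa)\big).
\]
\end{lemma}

Thus $\Gamma=\sqrt\chi$ for equal constants, and $\Gamma\le\sqrt\chi(1+\log n)$ in general.

\subsection{Complexity results}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:1}--\ref{as:3} and~\ref{as:net} hold. The output of Algorithm~\ref{alg:main} satisfies
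\[
\frac1n\sum_{i=1}^n\E\|z_i^N-z^*\|^2=\cO\left(4^{-N}R^2+\frac{\sigma^2}{nm}+\frac{\zeta^2+\sigma^2/m}{\tau^2}\right).
\]
Its costs are
\[
N_{comm}=\cO\big(\Gamma(N\sqrt\kappa+\tau)\big),\quad N_{samp}=\cO\big(N(n+\kappa)+nm\big),\quad N_{comp}=\cO\big(N(\kappa+\kappa_{xy})+nm\big).
\]
Node $i$ draws an $\cO(w_i/n)$ fraction of the samples.
\end{theorem}

In particular, once $m$ exceeds a large constant times $\sigma^2/(n\eps)$, an $\eps$-solution costs
\begin{equation}\label{eq:comm}
N_{comm}=\cO\left(\Gamma\left(\sqrt\kappa\log\frac{R^2}\eps+\frac\zeta{\sqrt\eps}+\sqrt{\frac{\sigma^2}{m\eps}}\right)\right).
\end{equation}
For $\sigma=0$ we take $m=1/n$ and $\tau=1$.

\begin{corollary}\label{cor:over}
If in addition $\sigma=0$, an $\eps$-solution is found with
\[
N_{comm}=\cO\Big(\Gamma\sqrt\kappa\log\frac{R^2}\eps\Big),\quad N_{samp}=\cO\Big((n+\kappa)\log\frac{R^2}\eps\Big),\quad N_{comp}=\cO\Big((\kappa+\kappa_{xy})\log\frac{R^2}\eps\Big).
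\]
\end{corollary}

When $\zeta>0$, bound \eqref{eq:comm} is polynomial in $1/\eps$. Updating Lagrange multipliers between stages restores a linear rate, and the coupling then reappears.

\begin{theorem}\label{th:exact}
Under the assumptions of Theorem~\ref{th:main}, suppose that the $V_i$ do not depend on $\xi$ and that $\zeta\le KR$. Given $R$ and $\zeta$, a deterministic method finds an $\eps$-solution with $N_{comp}=\cO((\kappa+\kappa_{xy})\log(R^2/\eps))$ and
\begin{equation}\label{eq:exact}
N_{comm}=\cO\left(\Gamma\left(\sqrt\kappa\log\frac{R^2}\eps+K\log\Big(1+\frac\zeta{K\sqrt\eps}\Big)\right)\right).
\end{equation}
\end{theorem}

The condition $\zeta\le KR$ can always be met by enlarging $R$. The next result covers the objective of \cite{MRGK}, and it also allows random local matrices.

\begin{theorem}\label{th:bil}
Under Assumptions~\ref{as:1}--\ref{as:3}, let $F_i=f_i(x,\xi)+y^\top A_i(\xi)x-g_i(y,\xi)$, with constants as in Remark~\ref{rem:const}. On a fixed connected graph of diameter $D$, an $\eps$-solution can be found in $\cO(DK\log(R^2/\eps))$ rounds. The number of stochastic gradients and matrix-vector products, averaged over the nodes, is
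\[
\cO\left(\Big(K+\frac\kappa n\Big)\log\frac{R^2}\eps+\frac{\sigma^2}{n\eps}\right).
\]
Each sampled $\nabla f_i$ and $\nabla g_i$ is evaluated at only one point.
\end{theorem}

Lemma~\ref{lem:P} and the three theorems are proved in Appendix~\ref{app:dec}.

\subsection{Lower bounds}

A \emph{span method} \cite{Scaman,ZHZ} keeps at each node a subspace of $x$-vectors and a subspace of $y$-vectors, both initially $\{0\}$. A local step adds the partial gradients of one of the node's samples at a point of these subspaces. In a round, neighbors may exchange their entire subspaces. Each output must lie in the subspaces of its node. All methods above are of this type. As usual for dimension-free bounds, the variables may range over $\ell_2$.

\begin{theorem}\label{th:lower}
Let $\kappa\ge24$ and $\eps\le R^2/150$. Consider a method that finds an $\eps$-solution of every SPP satisfying Assumptions~\ref{as:1}--\ref{as:3} with all $\kappa_i=\kappa$.
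\begin{enumerate}
\item[(a)] Let the network be a path whose number of nodes is divisible by $3$, let $W$ be its Laplacian, and let $\zeta\le KR$. Even with exact local gradients, a span method needs
\[
N_{comm}=\Omega\left(\sqrt\chi\left(\sqrt\kappa\log\frac{R^2}\eps+K\log\Big(1+\frac\zeta{K\sqrt\eps}\Big)\right)\right).
\]
\item[(b)] Let each of $n\ge2$ nodes draw at most $m\ge1$ samples. Suppose that $s=\sigma^2/(m\eps)\le n$ and $\kappa_{xy}\ge m\sqrt s$. Even on the complete graph with identical distributions, a span method needs $N_{comm}+1=\Omega(\sqrt s/\log n)$.
\item[(c)] Any method with a fixed sample budget needs $N_{samp}=\Omega(\kappa\log(R^2/\eps)+\sigma^2/\eps)$.
\item[(d)] Even if $\sigma=0$, a span method needs $N_{comp}=\Omega(\kappa_{xy}\log(R^2/\eps))$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Part (a) matches \eqref{eq:exact}. For $\kappa_{xy}\ge\zeta/\sqrt\eps$ it also matches the first two terms of \eqref{eq:comm}. Part (b) matches the third term on the complete graph, up to $\log n$. We do not know the sharp form of that term for other graphs or for moderate coupling.

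The instances also apply to overparametrized monotone $L$-Lipschitz operators. For this class, with $n\le L/\mu$, all three bounds of Corollary~\ref{cor:over} are optimal in the sense of Theorem~\ref{th:lower}.

\newpage
\appendix
{\large\textbf{Supplementary material}}

\section{Inexact setting}

\subsection{Proof of Theorem~\ref{th:slide}}\label{app:slide}

We recall the standard acceleration inequality. Let $\Phi$ be convex and $\ell$-smooth with $\Phi(z^\circ)=0$. For $A\ge0$, $a>0$ and $A^+=A+a$, put $z_g=(Az_f+ac)/A^+$ and $z_f^+=(Az_f+ac^+)/A^+$. Then
\begin{equation}\label{eq:acc}
A^+\Phi(z_f^+)\le A\Phi(z_f)+a\ip{\nabla\Phi(z_g)}{c^+-z^\circ}+\frac{\ell a^2}{2A^+}\|c^+-c\|^2.
\end{equation}
To see this, bound $\Phi(z_f^+)$ by smoothness at $z_g$, and use that the linearization at $z_g$ lies below $\Phi$ at $z_f$ and at $z^\circ$.

Take $\Phi(X)=\frac12\|X-\hZ\|_H^2$, which is $2\rho$-smooth. Since $A_t=t(t+1)/(8\rho)$, we have $2\rho a_t^2/A_t\le1$. Let $\hat p_i=\frac1{b_i}\sum_jp_{ij}$. By \eqref{eq:aux}, $\nabla\Phi(Z_g^t)=G^t+\hat p$.

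Consider an inner step from $Q$ to $Q^+$, and put $\beta=a_t/l_t\le\eta/100$. If node $i$ picks the index $j$, let $\Delta_i=\tilde p_i-p_{ij}$ and $\nu_i=p_{ij}-\hat p_i$. Given the past, $\E\nu=0$ and $\E\|\nu\|^2\le\hE\|p\|^2$. The update reads
\begin{equation}\label{eq:upd}
\nabla\Phi(Z_g^t)+\Delta+\nu+\frac{Q^+-C^{t-1}}{a_t}+\frac{Q^+-Q}\beta=0.
\end{equation}
By \eqref{eq:coco} and the definition of an inexact value,
\[
\ip{\Delta_i}{q_i-\hz_i}\ge\eta\|\Delta_i\|^2-\frac\eta{10}\|\Delta_i\|\big(\|\Delta_i\|+\|p_{ij}\|\big)\ge\frac\eta2\|\Delta_i\|^2-\frac\eta{100}\|p_{ij}\|^2.
\]
Young's inequality now gives
\begin{align*}
\E\Big[\ip{\Delta+\nu}{Q^+-\hZ}+\frac1{2\beta}\|Q^+-Q\|^2\Big]
&\ge\E\Big[\ip{\Delta}{Q-\hZ}-\beta\|\Delta\|^2-\beta\|\nu\|^2\Big]\\
&\ge-\frac\eta{50}\hE\|p\|^2=:-\delta.
\end{align*}
Take the inner product of \eqref{eq:upd} with $Q^+-\hZ$ and expand the last two terms into squares. We obtain
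\begin{align*}
\E\Big[\ip{\nabla\Phi(Z_g^t)}{Q^+-\hZ}&+\frac{\|Q^+-C^{t-1}\|^2+\|Q^+-\hZ\|^2-\|C^{t-1}-\hZ\|^2}{2a_t}\\
&+\frac{\|Q^+-\hZ\|^2-\|Q-\hZ\|^2}{2\beta}\Big]\le\delta.
\end{align*}
Multiply by $\beta$, sum over the $l_t$ inner steps, and apply Jensen's inequality. Let $Q^t$ be the value of $Q$ after iteration $t$, and put $r_t=\frac12\|C^t-\hZ\|^2+\frac12\|Q^t-\hZ\|^2$. Then
\[
\E\Big[a_t\ip{\nabla\Phi(Z_g^t)}{C^t-\hZ}+\tfrac12\|C^t-C^{t-1}\|^2+r_t-r_{t-1}\Big]\le a_t\delta.
\]
Combining this with \eqref{eq:acc} and summing over $t$ gives $A_T\E\Phi(Z^+)\le\|Z-\hZ\|^2+A_T\delta$. We have $\Phi(Z^+)\ge\frac\lambda2\|Z^+-\hZ\|^2$, $A_T\ge96^2/8=2/\lambda^2$ and $2/\lambda=48<50$. The error bound follows.

There are $T=\cO(\sqrt\rho)$ multiplications by $P$. The number of inner steps is at most $T+100A_T/\eta$, and $A_T=\cO(1)$. Lemma~\ref{lem:oracle} bounds the cost of each. \qed

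\subsection{Proofs of Lemmas~\ref{lem:energy} and~\ref{lem:gen}}\label{app:stoch}

Since $P$ annihilates constant tuples, we may translate the variables so that $z^*=0$.

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
Let $e_{ij}=U_{ij}(0)$ and $\hat e_i=\frac1{b_i}\sum_je_{ij}$. From $\hz_i=v_{ij}+\eta p_{ij}$ we get
\begin{align*}
\ip{p_{ij}}{\hz_i}&=\phi_{ij}+\ip{e_{ij}}{\hz_i}-\eta\ip{e_{ij}}{p_{ij}}+\eta\|p_{ij}\|^2\\
&\ge\phi_{ij}+\ip{e_{ij}}{\hz_i}+\tfrac\eta2\|p_{ij}\|^2-\tfrac\eta2\|e_{ij}\|^2.
\end{align*}
Take the inner product of \eqref{eq:aux} with $2\hZ$. Use the last inequality, the identity $2\ip{\hZ-Z}{\hZ}=\|\hZ\|^2+\|\hZ-Z\|^2-\|Z\|^2$, and the bound $-2\ip{\hat e}{\hZ}\le\|\hZ\|_H^2+\|\hat e\|_{H^{-1}}^2$. This gives
\begin{equation}\label{eq:path}
2\hE\phi+\eta\hE\|p\|^2+\lambda\|\hZ-Z\|^2+\rho\ip{P\hZ}{\hZ}\le\lambda\|Z\|^2+\eta\hE\|e\|^2+\|\hat e\|_{H^{-1}}^2.
\end{equation}
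By \eqref{eq:P},
\begin{equation}\label{eq:Hinv}
\|\hat e\|_{H^{-1}}^2\le\frac1\lambda\Big\|\sum_i\pi_i\hat e_i\Big\|^2+\frac2\rho\|\hat e\|^2.
\end{equation}
The vector $\sum_i\pi_i\hat e_i$ has mean $V(0)=0$. The samples are independent, $\pi_i/b_i\le1/(nb)$ and $b_i\ge b/2$. Hence \eqref{eq:noise} gives
\[
\E\hE\|e\|^2\le2\sigma^2,\qquad\E\Big\|\sum_i\pi_i\hat e_i\Big\|^2\le\frac{2\sigma^2}{nb},\qquad\E\|\hat e\|^2\le2\zeta^2+\frac{4\sigma^2}b.
\]
By \eqref{eq:par}, $\E\|\hat e\|_{H^{-1}}^2\le2\eta\sigma^2+4\zeta^2/\rho$. Taking expectations in \eqref{eq:path} finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Fix $i$ and replace $\xi_{i1}$ by an independent copy $\xi'$. Let $\hZ'$ solve the new system \eqref{eq:aux}, and let $p',v',\phi'$ be the new values of $p_{i1},v_{i1},\phi_{i1}$. They have the same law as the old values. Put $d=\hZ-\hZ'$.

Subtract the two systems and take the inner product with $d$. The unchanged operators $Y$ are monotone, so
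\[
\|d\|_H^2\le\frac{\pi_i}{b_i}\|p_{i1}-p'\|\,\|d_i\|\le\frac1{nb}\|p_{i1}-p'\|\,\|d_i\|.
\]
On the other hand, $\pi_i\ge1/(2n)$, \eqref{eq:P}, the Cauchy--Schwarz inequality and \eqref{eq:par} give
\[
\|d_i\|^2\le\Big(\|\overline d\|+\sqrt{2n}\,\|d-\overline d\|\Big)^2\le\Big(\frac1\lambda+\frac{4n}\rho\Big)\|d\|_H^2\le nb\eta\,\|d\|_H^2.
\]
Therefore $\|d_i\|\le\eta\|p_{i1}-p'\|$.

Let $\bar z=\sum_k\pi_k\hz_k$. Since $v'=\hz_i-d_i-\eta p'$, we have $\|\bar z-v'\|\le\|\bar z-\hz_i\|+\eta\|p_{i1}\|+2\eta\|p'\|$. Hence
\[
\E\|\bar z-v'\|^2\le4\E\|\bar z-\hz_i\|^2+12\eta^2\E\|p_{i1}\|^2.
\]
Lemma~\ref{lem:key}, applied to $U_i(\cdot,\xi')$ with $\ell=2\kappa$, gives
\[
\ip{U_i(\bar z/2,\xi')-U_i(0,\xi')}{\bar z/2}\le\phi'+2\kappa\|\bar z-v'\|^2.
\]
Take expectations and sum over $i$ with weights $\pi_i$. The sample $\xi'$ is independent of $\bar z$, so the left side becomes $\E\ip{V(\bar z/2)}{\bar z/2}\ge\frac14\E\|\bar z\|^2$. The samples at one node are exchangeable, and so
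\[
\tfrac14\E\|\bar z\|^2\le\E\Big[\hE\phi+8\kappa\sum_i\pi_i\|\hz_i-\bar z\|^2+24\kappa\eta^2\hE\|p\|^2\Big].
\]
Finally, $\|\hZ\|^2=\|\bar z\|^2+\sum_i\pi_i\|\hz_i-\bar z\|^2$, and the last sum is at most $2\ip{P\hZ}{\hZ}$. Since $\kappa\ge1$,
\[
\E\|\hZ\|^2\le\E\Big[4\hE\phi+66\kappa\ip{P\hZ}{\hZ}+96\kappa\eta^2\hE\|p\|^2\Big].
\]
By \eqref{eq:par} and Lemma~\ref{lem:energy}, this is at most $2\cE$.
\end{proof}

\section{Decentralized setting}\label{app:dec}

\subsection{Proof of Lemma~\ref{lem:P}}

Let $J=\frac1n\mathbf 1\mathbf 1^\top$, $\mathbf D=\operatorname{diag}(w_i)$ and $\omega=\max_iw_i$. Then $1\le\omega\le\max_i\kappa_i/\kappa$. Chebyshev acceleration (see \cite{Scaman}) gives a polynomial $M$ in $W$ of degree $\cO(\Gamma)$ with $M\mathbf 1=\mathbf 1$ and $\|M-J\|_2\le\delta:=1/(60\omega^{3/2})$. Put $B=(I-M\mathbf D)(I-M)$.

Since $J\mathbf DJ=J$, we have $(I-J\mathbf D)(I-J)=I-J\mathbf D$, which is the map $Z\mapsto Z-\overline Z$. The difference
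\[
B-(I-J\mathbf D)=-(M-J)\mathbf D(I-M)-(I-J\mathbf D)(M-J)
\]
has spectral norm at most $4\omega\delta$. Its norm for the weighted inner product is at most $4\omega\delta\sqrt{2\omega}<0.1$. As $B\mathbf 1=0$, it follows that $0.9\|Z-\overline Z\|\le\|BZ\|\le1.1\|Z-\overline Z\|$.

The adjoint of $B$ is $\mathbf D^{-1}B^\top\mathbf D$. Thus $P=\mathbf D^{-1}B^\top\mathbf DB/1.21$ is self-adjoint and satisfies \eqref{eq:P}. Applying it takes four multiplications by $M$. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Let $\tau_0^2=\min\{\tau^2,nm\}$. We have $nb^k\ge48^2\kappa$ and $\rho_kb^k\ge\rho_k\ge384\kappa$, so $\eta_k\le1/(48\kappa)$. The other conditions in \eqref{eq:par} hold by the choice of $\eta_k$ and $\rho_k$. Since $b^k\ge\theta_k(1+m)$ and $\rho_k\ge\theta_k\tau_0^2$,
\[
\eta_k\sigma^2+\frac{\zeta^2}{\rho_k}\le\theta_k^{-2}\Sigma,\qquad\Sigma=\frac{48\sigma^2}{nm}+\frac{\zeta^2+8\sigma^2/(1+m)}{\tau_0^2}.
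\]
Apply Theorem~\ref{th:stage} at each stage, conditionally on the past. This gives
\[
\E\|Z^N-Z^*\|^2\le4^{-N}R^2+24\Sigma\sum_{k=1}^N4^{-(N-k)}2^{N-k}\le4^{-N}R^2+48\Sigma.
\]
If $\tau_0=\tau$, then $\Sigma$ has the claimed order. Otherwise $\tau_0^2=nm$, and $\zeta\le\sigma$ gives $\Sigma=\cO(\sigma^2/(nm))$. The unweighted error is at most twice the weighted one.

Stage $k$ takes $\cO(\Gamma\sqrt{\rho_k})=\cO(\Gamma(\sqrt\kappa+\sqrt{\theta_k}\,\tau))$ rounds. Node $i$ draws between $w_ib^k$ and $3w_ib^k$ samples. Since $nb^k\ge\rho_k$ and $b^k\ge1$, we have
\[
\frac{\rho_k}{48}\le\frac1{\eta_k}=b^k\min\Big\{\frac n{48},\frac{\rho_k}8\Big\}\le\frac{\rho_k}8+\frac{n(b^k-1)}{48}=\cO(\kappa+\theta_knm).
\]
By Theorem~\ref{th:slide}, the stage takes $\cO(1/\eta_k+\Lambda)=\cO(\kappa+\kappa_{xy}+\theta_knm)$ local steps. Summing the geometric series gives the three costs. \qed

\subsection{Proof of Theorem~\ref{th:exact}}

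Translate so that $z^*=0$. Write $U(X)=(U_i(x_i))_i$ and $h^*=U(0)$. Then $\overline{h^*}=0$ and $\|h^*\|^2\le2\zeta^2$.

\paragraph{One stage.} Take $Z$, a multiplier $h$ with $\overline h=0$, and $\rho\ge9\kappa$. Let $\hZ$ solve
\begin{equation}\label{eq:aux2}
U(\hZ)-h+\nabla\Psi(\hZ)=0,\qquad\Psi(X)=\tfrac\lambda2\|X-Z\|^2+\tfrac\rho2\ip{PX}{X}.
\end{equation}
Put $\phi=\ip{U(\hZ)-h^*}{\hZ}$ and, in this proof, $\cE=\lambda\|Z\|^2+2\|h-h^*\|^2/\rho$. The derivation of \eqref{eq:path} and \eqref{eq:Hinv} applies with $\eta=0$ and the single operator $U_i-h_i$ at node $i$. It gives
\[
2\phi+\lambda\|\hZ-Z\|^2+\rho\ip{P\hZ}{\hZ}\le\cE.
\]
Let $\bar z=\sum_i\pi_i\hz_i$. Apply Lemma~\ref{lem:key} to each $U_i$ with $z=\bar z$ and $v=\hz_i$, and sum with weights $\pi_i$. We get $\frac14\|\bar z\|^2\le\phi+4\kappa\ip{P\hZ}{\hZ}$. Hence $\|\hZ\|^2\le4\phi+18\kappa\ip{P\hZ}{\hZ}\le2\cE$.

We solve \eqref{eq:aux2} by deterministic sliding \cite[Corollary~1]{KB}; see also \cite{LO}. For a convex $\ell$-smooth $\Psi$, a monotone $M$-Lipschitz $G$, a starting point $Z$ and $\theta>0$, that method finds $Z^+$ such that
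\[
\Psi(Z^+)-\Psi(X)+\ip{G(X)}{Z^+-X}\le\theta\|Z-X\|^2\quad\text{for all }X.
\]
It uses $\cO(1+\sqrt{\ell/\theta})$ gradients of $\Psi$ and $\cO(1+M/\theta)$ values of $G$. Take $G=U-h$ and $\theta=\lambda^2/2$. At $X=\hZ$ the left side equals $\frac12\|Z^+-\hZ\|_H^2$. So $\cO(\Gamma\sqrt\rho)$ rounds and $\cO(\Lambda)$ local steps give
\begin{equation}\label{eq:det}
\|Z^+-\hZ\|_H^2\le\lambda\cE,\qquad\|Z^+\|^2\le(1+\sqrt2)^2\cE\le6\cE.
\end{equation}

\paragraph{First phase.} Keep $h=0$ and let $\eps_k=2^{-k}R^2$. If $\|Z\|^2\le\eps_k$ and $\rho=96(\kappa+\zeta^2/\eps_k)$, then \eqref{eq:det} gives $\|Z^+\|^2\le\eps_{k+1}$. Run such stages while $\eps_k>\max\{\eps/2,\zeta^2/K^2\}$. The values of $\sqrt\rho$ sum to
\[
\cO\big(\sqrt\kappa\log(R^2/\eps)+\min\{\zeta/\sqrt\eps,K\}\big).
\]
This is within \eqref{eq:exact}, because $\min\{u,1\}\le2\log(1+u)$ for $u\ge0$. If $\zeta^2/K^2\le\eps/2$, we are done.

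\paragraph{Second phase.} Otherwise fix $\rho=256K^2$, so that $\cE\le\zeta^2/K^2$ at the start. After each stage set $h^+=h-\rho PZ^+$, which preserves $\overline h=0$. By \eqref{eq:aux2},
\[
h^+-h^*=(U(\hZ)-h^*)+\lambda(\hZ-Z)-\rho P(Z^+-\hZ).
\]
By \eqref{eq:A2}, the first term has norm at most $\sqrt{2\kappa\phi}+2\kappa_{xy}\|\hZ\|\le3K\sqrt\cE$. The second has norm at most $\sqrt{\lambda\cE}\le K\sqrt\cE$. By \eqref{eq:det}, the third has norm at most $\sqrt{\rho\lambda\cE}\le4K\sqrt\cE$. Thus $\|h^+-h^*\|^2\le\rho\cE/4$, and
\[
\cE^+=\lambda\|Z^+\|^2+2\|h^+-h^*\|^2/\rho\le\tfrac14\cE+\tfrac12\cE=\tfrac34\cE.
\]
After $\cO(\log(1+\zeta/(K\sqrt\eps)))$ stages we have $\|Z\|^2\le\cE/\lambda\le\eps/2$. Each of them takes $\cO(\Gamma K)$ rounds. Since $\zeta\le KR$, the two phases have $\cO(\log(R^2/\eps))$ stages in total, which gives $N_{comp}$. \qed

\subsection{Proof of Theorem~\ref{th:bil}}

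In the rescaled coordinates, $V_i(z,\xi)=\nabla\psi_i(z,\xi)+\mathbf K_i(\xi)z$. Here $\psi_i=f_i+g_i$ is convex and $\kappa_i$-smooth, and $\mathbf K_i$ is skew-symmetric with norm at most $\kappa_{xy}$. Let $\psi=\frac1n\sum_i\E\psi_i$ and
\[
\Phi(z)=\psi(z)-\psi(z^*)-\ip{\nabla\psi(z^*)}{z-z^*}.
\]
This function is $\kappa$-smooth, and $\Phi(z)\ge\frac12\|z-z^*\|^2$.

We restart accelerated mirror-prox \cite{CLO}, using one batch for both half-steps as in \cite{Mish}. A stage starts from $z_f^0=z^0$ and has $T=\lceil64K\rceil$ iterations, with $a_t=t/(2KT)$ and $A_t=\sum_{s\le t}a_s$. In iteration $t$, node $i$ draws $\lceil w_ir\rceil$ fresh samples. Let $\hat\psi$ and $\widehat{\mathbf K}$ be the uniform averages over the nodes of the local batch means. Set
\begin{align*}
z_g&=(A_{t-1}z_f^{t-1}+a_tz^{t-1})/A_t,& c&=z^{t-1}-a_t\big(\nabla\hat\psi(z_g)+\widehat{\mathbf K}z^{t-1}\big),\\
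z_f^t&=(A_{t-1}z_f^{t-1}+a_tc)/A_t,& z^t&=z^{t-1}-a_t\big(\nabla\hat\psi(z_g)+\widehat{\mathbf K}c\big).
\end{align*}
The two required vector averages are computed along a breadth-first spanning tree in $\cO(D)$ rounds. Note that
\[
a_t\le\frac1{2K},\qquad\frac{a_t^2}{A_t}\le\frac1{KT},\qquad\frac{\kappa a_t^2}{A_t}\le\frac1{64}.
\]

Let $\nu=\nabla\hat\psi(z_g)+\widehat{\mathbf K}z^*-\nabla\Phi(z_g)$. Given the past, it has mean zero. One sample contributes $\nabla\psi_i(z_g,\xi)-\nabla\psi_i(z^*,\xi)+V_i(z^*,\xi)$ to the batch mean. The squared norm of the gradient difference is at most $2\kappa_i$ times the Bregman divergence of $\psi_i(\cdot,\xi)$. With $\kappa_i/w_i\le2\kappa$ and $w_i\ge\frac12$, we get
\[
\E\|\nu\|^2\le\frac{8\kappa\,\E\Phi(z_g)+4\sigma^2}{nr}.
\]
Put $\delta=\|c-z^{t-1}\|^2$. Then $\|z^t-c\|^2\le\delta/4$, and skew-symmetry gives
\[
a_t\ip{\nabla\Phi(z_g)+\nu}{c-z^*}=\ip{z^{t-1}-z^t}{c-z^*}\le\tfrac12\|z^{t-1}-z^*\|^2-\tfrac12\|z^t-z^*\|^2-\tfrac38\delta.
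\]
Also $-a_t\E\ip{\nu}{c-z^*}=-a_t\E\ip{\nu}{c-z^{t-1}}\le a_t^2\E\|\nu\|^2+\frac14\E\delta$. Let $E_t=\E[A_t\Phi(z_f^t)+\frac12\|z^t-z^*\|^2]$. By \eqref{eq:acc},
\[
E_t\le E_{t-1}-\tfrac{15}{128}\E\delta+a_t^2\E\|\nu\|^2.
\]
Smoothness and nonnegativity imply $\Phi(u)\le2\Phi(v)+\kappa\|u-v\|^2$. Hence $A_t\Phi(z_g)\le2A_t\Phi(z_f^t)+\delta/64$. If $nr\ge32\kappa/K$, it follows that
\[
a_t^2\E\|\nu\|^2\le\frac1{4T}\Big(2E_t+\frac{\E\delta}{64}\Big)+\frac{\sigma^2}{K^2nr}.
\]
Therefore $(1-\frac1{2T})E_t\le E_{t-1}+\sigma^2/(K^2nr)$. Using $(1-\frac1{2T})^T\ge\frac12$, $A_T\ge16$ and $T\le65K$, we conclude that
\[
\E\|z_f^T-z^*\|^2\le\tfrac18E_T\le\tfrac18\E\|z^0-z^*\|^2+\frac{17\sigma^2}{Knr}.
\]
With $r=1+\frac{64}{nK}(\kappa+\sigma^2/\eps_k)$, a stage reduces the error bound from $\eps_k=2^{-k}R^2$ to $\eps_{k+1}$. Its average cost per node is $\cO(Tr)=\cO(K+\kappa/n+\sigma^2/(n\eps_k))$. Summing over the stages proves the theorem. \qed

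\section{Lower bounds}\label{app:lower}

We prove Theorem~\ref{th:lower}. The instances for (a), (b) and (d) are chains in $\ell_2$, as in \cite{Scaman,ZHZ}. \emph{Link} $j\ge1$ is a term that involves $x_{j-1},x_j$ and possibly $y_j$, where $x_0=a$ is a constant. The \emph{level} of a node is the largest coordinate index used by its subspaces. In each instance, a local step raises the level by at most one. It can raise it from $j-1$ to $j$ only if the sample contains link $j$.

The bilinear chain with coefficients $k_j\ge0$ is
\begin{equation}\label{eq:chain}
\tfrac12\|x\|^2-\tfrac12\|y\|^2+\sum_{j\ge1}k_jy_j(x_j-x_{j-1}).
\end{equation}
It satisfies Assumption~\ref{as:1} with $\kappa_i=1$ and coupling constant $2\sup_jk_j$. Suppose that each $k_j$ has mean $k$ over the nodes and samples. Substitution shows that the solution is
\[
x_j^*=aq^j,\qquad y_j^*=-aq^{j-1/2},\qquad\text{where }k(1-q)=\sqrt q,
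\]
and this equation implies $q\ge e^{-1/k}$. We choose $a$ to give $r=\|z^*\|$ any desired value. An output of level at most $j$ has squared error at least
\begin{equation}\label{eq:tail}
r^2q^{2j}\ge r^2e^{-2j/k}.
\end{equation}
With $\delta_j=k_j-k$, the partial derivatives of \eqref{eq:chain} at $z^*$ are
\begin{equation}\label{eq:grad}
\partial_{x_j}=\delta_jy_j^*-\delta_{j+1}y_{j+1}^*,\qquad\partial_{y_j}=\delta_jy_j^*/k.
\end{equation}

\paragraph{Part (a).} Give the odd links to the left third of the path and the even links to the right third. Let $J_i$ be the set of links of node $i$. After the first level, each new level requires a message to cross the middle third. Since $\sqrt\chi\le n$, reaching a level $j\ge2$ takes at least $(j-1)n/3\ge j\sqrt\chi/6$ rounds.

First take $q=1-\sqrt{6/\kappa}\ge\frac12$ and
\[
F_i=\frac3{2(1-q)^2}\sum_{j\in J_i}(x_j-qx_{j-1})^2-\tfrac12\|y\|^2.
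\]
The links of a node involve disjoint coordinates, so $F_i$ is $\kappa$-smooth. The shift $S$ satisfies $\|(I-qS)x\|\ge(1-q)\|x\|$, so the mean is $1$-strongly convex in $x$. All local gradients vanish at $x_j^*=aq^j$, $y^*=0$. With $\|z^*\|=R$, an output of level $j$ has squared error at least $R^2q^{2j}$. Since $-\log q\le2(1-q)$, we need $j\ge\frac1{10}\sqrt\kappa\log(R^2/\eps)\ge2$. This proves the first term.

If $\kappa_{xy}\le\sqrt\kappa$, the second term is at most a constant times the first, because $\zeta\le KR$. Otherwise $K\le2\kappa_{xy}$. Put
\[
r=\max\{\zeta/K,3\sqrt\eps\}\le R,\qquad k=\frac\zeta{12r}=\min\Big\{\frac K{12},\frac\zeta{36\sqrt\eps}\Big\}.
\]
If $k<2$, the first term again dominates. If $k\ge2$, give node $i$ the function \eqref{eq:chain} with $k_j=3k$ for $j\in J_i$ and $k_j=0$ otherwise. The coupling constant is at most $6k\le\kappa_{xy}$. By \eqref{eq:grad} and $|\delta_j|\le2k$, each local gradient at $z^*$ has norm at most $5kr\le\zeta$. By \eqref{eq:tail}, the method must reach level $k\log(r/\sqrt\eps)\ge2$. This level is $\Omega(K\log(1+\zeta/(K\sqrt\eps)))$ for both possible values of $r$.

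\paragraph{Part (b).} Random assignment of links is used for minimization in \cite{LLMY}. Let $k=\sqrt{s/48}$. The claim is trivial if $k<2$, so assume $k\ge2$. At every node, a sample is \eqref{eq:chain} with independent coefficients: $k_j=2mk$ with probability $1/(2m)$, and $k_j=0$ otherwise. The coupling constant is at most $4mk\le m\sqrt s$. The distributions coincide, so the local mean gradients vanish at $z^*$.

Take $r^2=8\eps$. Since $\E\delta_j^2\le2mk^2$, formula \eqref{eq:grad} bounds the second moment at $z^*$ by $(4mk^2+2m)r^2\le6mk^2r^2=\sigma^2$.

A node holds link $j$ in at least one of its samples with probability at most $1/2$, independently over $j$. Let $l=\lceil\log_2(2nk)\rceil=\cO(\log n)$. By a union bound, with probability at least $1/2$ no node holds $l$ consecutive links starting at an index at most $k$. On this event, as long as the largest level is at most $k/2$, it grows by less than $l$ between consecutive rounds, regardless of the local work.

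If $(N_{comm}+1)l\le k/2$, then \eqref{eq:tail} gives expected error at least $\frac12\cdot8\eps/e>\eps$. Therefore $N_{comm}+1>k/(2l)$.

\paragraph{Part (c).} These are the standard examples for minimization; compare \cite{WS}. In one dimension, let $V_i(z,\xi)=\kappa\xi(z-z^*)$, where $\xi$ is Bernoulli with mean $1/\kappa$ and $z^*=\pm R$ has a random sign. With probability $(1-1/\kappa)^{N_{samp}}\ge e^{-2N_{samp}/\kappa}$ all sample operators are zero, and the conditional error is then at least $R^2$. This gives the first term.

For the second, let $V_i(z,\xi)=z-z^*+\sigma\xi$ with standard Gaussian $\xi$ and $z^*=\pm3\sqrt\eps$. An $\eps$-solution forces the two laws of the data to be at total variation distance at least $7/9$. Their Kullback--Leibler divergence is $18N_{samp}\eps/\sigma^2$, so Pinsker's inequality gives $N_{samp}=\Omega(\sigma^2/\eps)$.

\paragraph{Part (d).} Give every node the deterministic function \eqref{eq:chain} with $k_j=\kappa_{xy}/2$ and $r=R$. All gradients vanish at $z^*$. Each parallel step raises the largest level by at most one, so \eqref{eq:tail} gives $N_{comp}\ge\frac14\kappa_{xy}\log(R^2/\eps)$. \qed

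\end{document}
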